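# Sample Complexity of Skill Discovery in Goal-Conditioned Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Reinforcement Learning (HRL) is expected to save samples because one low-level skill can serve in many places. Existing guarantees typically assume that the sub-goals are given or that parts of the environment share their dynamics. We determine what re-use is worth when neither holds. States are pairs (room, cell) in $\mathcal S_h\times\mathcal S_l$, and the rooms have arbitrary, unrelated dynamics. A learner with a simulator must compete with the best hierarchical policy whose skills, each lasting $H_l$ steps, are effectively re-used in $\kappa$ rooms. Under mild conditions on the parameters, and up to logarithmic factors, we prove that the minimax sample complexity is that of flat learning multiplied by

$$\min\Big(1,\frac{|\mathcal S_l|}{\kappa}\Big)+\frac1{H_l}\min\Big(1,\frac{|\mathcal S_h|}{\kappa|\mathcal S_l||\mathcal A|}\Big).$$

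In the worst case, re-use is therefore worth nothing until a skill serves more rooms than a room has cells. The optimal algorithm discovers its skills through an election in which sampled rooms are the voters. We also show that the gain can vanish when the learner has no resets.

## 1 Motivation

A hierarchical agent learns a few skills and then learns where to apply them [8, 21]. Robert, Pike-Burke and Faisal [20] asked when this reduces the sample complexity, and by how much. They gave a lower bound for goal-conditioned HRL and singled out the re-usability of the low-level policy as a source of the gain. They left open the design of a matching algorithm and of the sub-goal space.

These two questions belong together. A good set of sub-goals is knowledge about the task, and so is the promise that all rooms behave alike. A comparison with flat learning that grants this knowledge for free does not tell us whether hierarchy pays for itself.

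We therefore give the learner only the factorisation of the state and the length of a sub-episode. It receives no sub-goals, intrinsic rewards or related tasks, and no two rooms need have the same dynamics. The only thing to exploit is that some good policy happens to re-use its skills.

Our contributions are the following:

- We define a re-usability index for every hierarchical policy, and we determine the minimax cost of competing with all policies of a given index (Sec. 3). The bounds match, up to logarithmic factors, in both state spaces, the action space, both horizons, the index and the accuracy.
- We give an algorithm that attains this rate while discovering its own skills. It need not know the index, so it never costs much more than flat learning (Sec. 4).
- We prove that some ability to reset is necessary for such a gain (Sec. 5).

## 2 Background

Most theory for HRL takes the sub-tasks as given. Fruit and Lazaric [10] analyse learning with known options, and Drappo et al. [9] also learn the policies of specified options. Wen et al. [22] exploit known classes of equivalent sub-MDPs. Recently, Jonsson et al. [15] obtained a PAC upper bound for learning both levels in parallel, with given sub-problems that share one transition kernel. Guarantees for discovering options or policy libraries [4, 6, 11] use a collection of related tasks.

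The closest results concern bandits. Lee et al. [18] learn with $n$ contexts and $A$ arms from $\tilde O(r(n+A)/\epsilon^2)$ samples when the contexts form $r$ hidden groups with identical rewards. Azizi et al. [2] compete with the best small set of arms over a sequence of bandit tasks. We face three further difficulties: there are exponentially many skills, a skill changes which rooms are visited next, and errors propagate across stages.

Our objective is an instance of agnostic policy learning, which is intractable in general [13, 17]. Krishnamurthy et al. [17] obtain a positive result with resets for Block MDPs, whose dynamics have a small latent description. To our knowledge, no minimax rate was known for discovering skills within a single task without such structure.

### 2.1 Episodic Finite-Horizon Hierarchical MDP

As in [20], the state space is $\mathcal S=\mathcal S_h\times\mathcal S_l$ and the horizon is $H=H_hH_l$. We call $x\in\mathcal S_h$ a *room* and $y\in\mathcal S_l$ a *cell*, and abbreviate

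$$n=|\mathcal S_h|,\qquad S=|\mathcal S_l|,\qquad A=|\mathcal A|,\qquad K=H_h,\qquad L=H_l.$$

An episode has $K$ *stages* of $L$ steps. The first room is drawn from a known distribution $p_{0,h}$. A stage in room $x$ begins in a cell drawn from a known distribution $p_{0,l}(\cdot|x)$. If the entrance to a room matters, it can be included in the room's label.

At step $i$ of stage $k$, action $a$ in state $(x,y)$ produces a reward in $[0,1]$. It also produces the next cell if $i<L$, or the next room if $i=L$. The law $P_{k,i}(\cdot|x,y,a)$ of this outcome is unknown and **arbitrary**. We write $V^\pi$ for the expected total reward of a policy $\pi$.

### 2.2 Skills and Their Re-usability

A *skill* is a map $u:[L]\times\mathcal S_l\to\mathcal A$. It does not see the room. In a hierarchical policy, the high level picks a sub-goal in $\mathcal A_h$ from the stage and the room. The low level then executes the skill attached to that stage and sub-goal.

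Since sub-goals are not given, they are merely names for skills. A *hierarchical policy* is thus a rule, possibly randomised, for choosing a skill $u_k$ from $(k,x_k)$. This includes randomised low-level policies, which are mixtures of skills.

**Definition 2.1.** Let $d_k^\pi(x,u)=\mathbb P^\pi(x_k=x,u_k=u)$. The *re-usability index* $\kappa(\pi)$ is defined by

$$\frac1{\kappa(\pi)}=\max_{k\in[K]}\ \sum_u\max_x\, d_k^\pi(x,u).\tag{1}$$

The sum is the best probability of guessing the room from the skill in use. If each skill is used evenly in $\kappa$ rooms, the index is $\kappa$. It always lies in $[1,n]$, and its largest value is the index $|\mathcal S|/|\mathcal S_l|$ of [20]. If no room has probability above $C/n$ at any stage, then

$$\kappa(\pi)\ \ge\ \frac{n}{C\,|\mathcal A_h|}.\tag{2}$$

Let $V^*_\kappa=\max\{V^\pi:\kappa(\pi)\ge\kappa\}$, with $\max\emptyset=-\infty$. A nonempty maximum is attained by compactness. Every deterministic Markov policy is hierarchical, with one skill per room and stage, so $V_1^*$ is the optimal value of the MDP.

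### 2.3 Probably-Approximately Correct RL

A *simulator call* returns an independent sample from $P_{k,i}(\cdot|x,y,a)$ for arguments of the learner's choice.

**Definition 2.2.** A learner is $(\kappa,\epsilon,\delta)$-PAC if, in every MDP of Sec. 2.1 with the given sizes, it returns a policy $\hat\pi$ such that $V^{\hat\pi}\ge V^*_\kappa-\epsilon$ with probability at least $1-\delta$. We write $N^*(\kappa,\epsilon,\delta)$ for the smallest budget of calls with which this is possible.

The learner may return any policy. The notation $\tilde O$ hides factors polylogarithmic in $n,S,A,H,1/\epsilon$ and $1/\delta$.

### 2.4 Running Example

A robot starts in a uniformly random room of a large grid of rooms, and moves at most one room per stage. Every room has its own obstacles, slippery patches and rewards. A room can be reached from at most $4K^2$ starting rooms. By (2), *every* hierarchical policy with $G$ sub-goals has index at least $n/(4K^2G)$.

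Flat learning has $nSA$ unrelated transition laws to estimate at each step. Theorem 3.1 will show that

$$\tilde O\big(G\,(n+S^2A)\,\mathrm{poly}(H)/\epsilon^2\big)$$

calls suffice to match the best policy built on the best possible $G$ skills.

## 3 Minimax Sample Complexity of Skill Discovery

Flat learning with time-dependent transitions takes $\tilde\Theta(|\mathcal S||\mathcal A|H^4/\epsilon^2)$ simulator calls (see [1, 19]). Our main result gives the factor that hierarchy saves. Define

$$\Phi(\kappa)=|\mathcal S||\mathcal A|H^4\Bigg[\underbrace{\min\Big(1,\frac{|\mathcal S_l|}{\kappa}\Big)}_{\text{discovery}}+\underbrace{\frac1{H_l}\min\Big(1,\frac{|\mathcal S_h|}{\kappa|\mathcal S_l||\mathcal A|}\Big)}_{\text{assignment}}\Bigg].\tag{3}$$

**Theorem 3.1.**

(a) *For all sizes and all $\kappa\in[1,n]$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$,*

$$N^*(\kappa,\epsilon,\delta)=\tilde O\big(\Phi(\kappa)/\epsilon^2\big).$$

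(b) *There is a universal constant $c>0$ with the following property. If $S,A\ge2$, $L\ge8\log_2S$, $1\le\kappa\le n/12$, $\epsilon\le cH$ and $\delta\le1/10$, then*

$$N^*(\kappa,\epsilon,\delta)\ \ge\ \frac{c\,\Phi(\kappa)}{\epsilon^2\log_2^3S}.$$

*This holds even when the reward function is known.*

It is convenient to write $M=n/\kappa$, the effective number of sub-goals. Then

$$\Phi(\kappa)=H^4\Big[\min(n,MS)\,SA+\frac nL\min(M,SA)\Big].\tag{4}$$

Appendices A.1 and A.2 contain the full proof.

**Sketch of the proof:**

(i) Regard rooms as voters and skills as candidates. From $\tilde O(mLS)$ sampled rooms we elect a random committee of $m$ skills. Any fixed skill beats the whole committee in only an $O(1/m)$ fraction of rooms, in expectation.

(ii) By (1), a policy of index $\kappa$ uses a skill in a room where it beats the committee with probability $O(M/m)$. It is therefore enough to test the committee in every room.

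(iii) We elect large committees at low precision and small committees at high precision. Backward induction with a variance penalty then gives the exact dependence on $\epsilon$ and on both horizons.

(iv) For the lower bound, we show that one skill can store about $S/\log S$ unrelated routes through a room. Hence $M$ skills can solve about $MS$ independent flat problems, and the learner must solve most of them. A second construction makes the learner test $\min(M,SA)$ skills in most rooms.

### 3.1 Interpretation of the Sample Complexity Bound

**Re-usability:** For $\kappa\le|\mathcal S_l|$, competing with hierarchical policies is as hard as finding an optimal policy, up to logarithms. That much re-use can be mere memorisation. Above this threshold, the cost of discovery falls in proportion to $|\mathcal S_l|/\kappa$.

**State abstraction:** Suppose a good policy has $|\mathcal A_h|\le\min(SA,n/S)$ sub-goals and visits rooms about evenly. The rate is then

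$$\frac{H^4}{\epsilon^2}\,|\mathcal A_h|\Big(|\mathcal S_l|^2|\mathcal A|+\frac{|\mathcal S_h|}{H_l}\Big).$$

The product of the two state spaces becomes a sum, but the low level enters quadratically. The bound of [20] suggests splitting the state evenly between the levels. When skills must be discovered, and the other parameters are held fixed, the balance is instead at $|\mathcal S_l|\approx(|\mathcal S|/(|\mathcal A|H_l))^{1/3}$. The cost then grows as $|\mathcal S|^{2/3}$.

**Temporal abstraction:** For fixed $H$ and $\kappa$, longer skills divide the cost of assignment by $H_l$. They leave the cost of discovery unchanged.

The bounds of [15, 20] count episodes in models with given sub-goals and a common low-level MDP. Theorem 3.1 neither implies them nor follows from them.

## 4 Hierarchical Learning by Skill Election

The algorithm works with any set $\mathcal U$ of skills and any known distributions $\mu_1,\dots,\mu_K$ on rooms. For $M\in[1,n]$, call a hierarchical policy $\pi$ over $\mathcal U$ *$M$-covered* if there are weights $c_{k,u}\ge0$ such that, for all $k,x,u$,

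$$d_k^\pi(x,u)\le c_{k,u}\,\mu_k(x),\qquad \sum_{v\in\mathcal U}c_{k,v}\le M.\tag{5}$$

For uniform $\mu_k$, this says exactly that $\kappa(\pi)\ge n/M$.

**Parameters.** Let $\lambda=\epsilon/(20H)$, and let $D$ be the least positive integer with $4(D+1)2^{-D}\le\lambda/K$. For *scales* $j=1,\dots,D$, set

$$J=\Big\lceil\log_2\frac{2KD}\delta\Big\rceil,\quad m_j=\lceil12M2^{D-j}\rceil,\quad \iota=\ln\frac{8KnJDm_1}\delta,\quad t_j=\Big\lceil\frac{2^{j+1}\iota}\lambda\Big\rceil.$$

**Scores.** We proceed backwards through the stages, as in policy search by dynamic programming [3]. Suppose a normalised value estimate $W_{k+1}$ on rooms has been computed. Running skill $u$ in room $x$ at stage $k$ produces

$$Y=\frac{\text{reward of the stage}}H+W_{k+1}(\text{next room}).$$

For $c\in\{1,3\}$, the *score* $F_c^j(x,u)$ is the average, over $t_j$ independent pairs $(Y,Y')$ of independent runs, of

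$$\frac{Y+Y'}2-c\lambda\,\frac{(Y-Y')^2}2.\tag{6}$$

Many skills can be scored from the same samples, an idea due to Kearns, Mansour and Ng [16]. A *snapshot* of a room consists of an entry cell and one simulator call for each $(i,y,a)$. Following a fixed skill through a snapshot gives a run with the correct law, because each step reads a new entry. Using either direct runs or snapshots, we can score a set $\mathcal U'$ of skills in one room with

$$2t_jL\min(|\mathcal U'|,SA)\tag{7}$$

calls. The scores of different skills may be dependent.

**Elections.** A *ballot* is a random function $F:\mathcal U\to\mathbb R$. A skill $u$ *beats* a committee $C\subseteq\mathcal U$ on $F$ if $F(u)>\max_{v\in C}F(v)$.

> **Algorithm 1: Skill Election**
>
> Set $W_{K+1}=0$. For $k=K,\dots,1$:
>
> 1. For each scale $j$, run Elect$(m_j)$ independently $J$ times. Each ballot draws a fresh room $x\sim\mu_k$ and equals $F_3^j(x,\cdot)$, computed from fresh samples. Let $\mathcal U_{k,j}$ be the union of the $J$ committees.
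> 2. For each room $x$, scale $j$ and skill $v\in\mathcal U_{k,j}$, compute $F_1^j(x,v)$ from fresh samples.
> 3. For each room $x$, choose $(j,v)$ maximising $F_1^j(x,v)-2^{-j}$. Set $\hat\pi_k(x)=v$, and let $W_k(x)$ be the positive part of the maximum.
>
> Return $\hat\pi$ and the certificate $\underline V=H\,\mathbb E_{x\sim p_{0,h}}W_1(x)$.
>
> **Function** Elect$(m)$:
>
> 1. Give every skill weight 1, and let $B=\lceil m\ln(2|\mathcal U|)\rceil$.
> 2. For $s=1,\dots,B$: form $C_s$ from $m$ independent draws proportional to the weights, draw a ballot, and double the weight of every skill that beats $C_s$ on it.
> 3. Return $C_s$ for a uniformly random $s\in[B]$.

Elect samples an approximately *stable lottery*. This notion, and its computation by multiplicative weights, come from Cheng et al. [5] and Jiang et al. [14]. Haghtalab et al. [12] find stable committees from a number of sampled voters polynomial in the number of candidates. We need a number linear in $m$ and logarithmic in $|\mathcal U|$, which the Clarkson-style doubling rule [7] provides. Trading precision against breadth over dyadic scales also appears in [18].

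**Theorem 4.1.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Algorithm 1 makes*

$$\tilde O\Big(\frac{H^4}{L\epsilon^2}\Big[n\min(M,SA)+M\min(|\mathcal U|,SA)\ln(2|\mathcal U|)\Big]\Big)\tag{8}$$

*calls, and its output uses $\tilde O(MKH/\epsilon)$ skills per stage. With probability at least $1-\delta$, we have $V^{\hat\pi}\ge\underline V$, and $\underline V\ge V^\pi-\epsilon$ for every $M$-covered $\pi$.*

The certificate lets the learner adapt to whatever re-use the task allows.

**Corollary 4.2.** *Given a budget of $N$ calls, a learner can ensure with probability at least $1-\delta$ that, for all hierarchical policies $\pi$,*

$$V^{\hat\pi}\ge V^\pi-\tilde O\Big(\sqrt{\Phi(\kappa(\pi))/N}\Big),$$

*where $\tilde O$ also hides logarithms of $N$.*

With all $A^{LS}$ skills, Algorithm 1 takes exponential time. With an explicit list $\mathcal U$ of candidate skills, it takes polynomial time. It then needs only direct runs, and makes $\tilde O(H^4M(n+|\mathcal U|)/(L\epsilon^2))$ calls.

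For example, take $H=S=1$ and uniform contexts. Then $\tilde O(r(n+A)/\epsilon^2)$ calls suffice to compete with the best $r$ arms. This is the rate of [18] with no assumption on the rewards, although here the learner chooses the contexts.

## 5 The Need for Resets

A snapshot only needs the entries reachable from its entry cell. Algorithm 1 therefore only needs to start a chosen stage in a chosen room, and to return to states already seen. Without resets, even a single skill that is optimal in every room can be hard to exploit.

**Theorem 5.1.** *Let $A=2$ and $K=1$, and let $r$ be the least power of two with $r\ge8+\log_2(nS)$. Suppose $S\ge4r$ and $L\ge2r\log_2(2r)$. An $(n,H/8,1/10)$-PAC learner that only plays episodes from the initial distribution needs a budget of more than $nS/(800r)$ episodes.*

For $S=\sqrt n$ and polylogarithmic $H$, this is $\tilde\Omega(n^{3/2})$ episodes, against $\tilde O(n)$ simulator calls. The proof, in Appendix A.3, is a combination-lock argument in the spirit of [13, 17].

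## 6 Conclusion

Re-use of skills reduces the sample complexity even when the dynamics do not repeat and no sub-goals are supplied. Its worst-case value is given by (3), which separates the cost of discovering skills from the cost of assigning them to rooms.

Three limitations remain. The algorithm is computationally efficient only for an explicit list of skills. A policy that is certain to be in one particular room at some stage has index 1, so a gain against it requires informative distributions $\mu_k$ in (5), which we do not learn. Finally, Theorem 5.1 leaves open whether resets can be avoided when the list of candidate skills is short.

## A Appendix

### A.1 Proof of the Upper Bounds

**Lemma A.1 (elections).** *Suppose the ballots are i.i.d. Let $C$ be the output of* Elect$(m)$, *and let $F$ be a fresh ballot. For every $u\in\mathcal U$,*

$$\mathbb P(u\text{ beats }C\text{ on }F)\le3/m.$$

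*Proof.* Fix the weights at the start of a round, and fix that round's ballot. Among $m+1$ independent draws from the weights, at most one scores strictly above all the others. By symmetry, the expected fraction of the weight that beats $C_s$ is at most $1/(m+1)$. The expected final total weight is therefore at most $|\mathcal U|e^{B/m}$.

If $u$ is doubled $X_u$ times, then $2^{X_u}$ is at most the final total weight. Jensen's inequality gives

$$\mathbb EX_u\le\frac{\ln|\mathcal U|+B/m}{\ln2}\le\frac{3B}m.$$

The ballot of round $s$ is independent of $C_s$, so the probability in the statement equals $\mathbb EX_u/B$. ∎

Let $Q_k(x,u)$ and $\sigma_k^2(x,u)$ be the mean and variance of $Y$, given $W_{k+1}$. A score never exceeds the largest sample used to compute it. By induction, $0\le W_k\le(K-k+1)/K$, and so $Y\in[0,1]$.

**Lemma A.2 (scores).** *Given $W_{k+1}$, for fixed $x,u,j$ and $c\in\{1,3\}$, with probability at least $1-2e^{-\iota}$,*

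$$\big|F_c^j(x,u)-Q_k(x,u)+c\lambda\sigma_k^2(x,u)\big|\le\lambda\sigma_k^2(x,u)+2^{-j}.\tag{9}$$

*Proof.* Write $Q$ and $\sigma^2$ for the mean and variance of $Y$. Since $c\lambda\le1$, the variable (6) lies in $[0,1]$. Its mean is $Q-c\lambda\sigma^2$. Its variance is at most

$$2\operatorname{Var}\Big(\frac{Y+Y'}2\Big)+\frac12\mathbb E(Y-Y')^4\le2\sigma^2.$$

By Bernstein's inequality, with the stated probability the deviation is at most

$$2\sigma\sqrt{\frac\iota{t_j}}+\frac{2\iota}{3t_j}\le\lambda\sigma^2+\frac{2\iota}{\lambda t_j}\le\lambda\sigma^2+2^{-j}.\qquad∎$$

#### Proof of Theorem 4.1

**Part (i): the certificate is valid.** Line 2 of the main loop computes at most $KnJDm_1$ scores in total. By Lemma A.2, all of them satisfy (9) with probability at least $1-\delta/2$. Call this event $\mathcal E$. On $\mathcal E$, each tested skill satisfies

$$Q_k(x,v)-2\lambda\sigma_k^2(x,v)-2\cdot2^{-j}\ \le\ F_1^j(x,v)-2^{-j}\ \le\ Q_k(x,v).\tag{10}$$

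Since $Q_k\ge0$, it follows that $W_k(x)\le Q_k(x,\hat\pi_k(x))$. Backward induction gives $\underline V\le V^{\hat\pi}$.

If no policy is $M$-covered, only the count in Part (iv) remains. Otherwise, fix an $M$-covered policy $\pi$ of largest value, which exists by compactness. Write $d_k=d_k^\pi$.

**Part (ii): the loss at one stage.** Condition on $W_{k+1}$. Say that a committee $C$ of scale $j$ *misses* the pair $(x,u)$ if

$$\max_{v\in C}\big[Q_k(x,v)-2\lambda\sigma_k^2(x,v)\big]<Q_k(x,u)-4\lambda\sigma_k^2(x,u)-2\cdot2^{-j}.$$

Suppose $C$ misses $(x,u)$, and draw a fresh ballot in room $x$. Inequality (9) with $c=3$ holds for all of $C\cup\{u\}$ with probability at least $1-2(m_j+1)e^{-\iota}\ge1/2$. In that case $u$ beats $C$. Lemma A.1 therefore gives, for each $u$,

$$\mathbb E\,\mu_k\{x:C\text{ misses }(x,u)\}\le6/m_j.$$

By (5), the expected $d_k$-mass of the missed pairs is at most $6M/m_j\le2^{j-D-1}$. By Markov's inequality, this mass is at most $2^{j-D}$ with probability at least $1/2$.

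The $J$ elections are conditionally independent, and $KD2^{-J}\le\delta/2$. So, with probability at least $1-\delta/2$, every stage and scale has a committee that misses mass at most $2^{j-D}$. Assume this event and $\mathcal E$ from now on. All remaining expectations are over a trajectory of $\pi$, with the algorithm's output fixed.

Define

$$e_k(x,u)=\big(Q_k(x,u)-4\lambda\sigma_k^2(x,u)-W_k(x)\big)^+\in[0,1].$$

If some committee of scale $j$ does not miss $(x,u)$, then (10) gives $e_k(x,u)\le4\cdot2^{-j}$. Hence $d_k\{e_k>4\cdot2^{-j}\}\le2^{j-D}$ for every $j$. Integrating this tail bound gives

$$\mathbb E\,e_k(x_k,u_k)\le4\cdot2^{-D}+\sum_{j=1}^D4\cdot2^{-j}\,2^{j-D}=4(D+1)2^{-D}\le\frac\lambda K.\tag{11}$$

**Part (iii): summing over stages.** We use a total-variance argument, as in [1]. Put

$$g_k=Q_k(x_k,u_k)-W_k(x_k),\qquad\Gamma=\sum_k\mathbb Eg_k^+,\qquad\Sigma=\sum_k\mathbb E\sigma_k^2(x_k,u_k).$$

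By telescoping, $\sum_k\mathbb Eg_k=(V^\pi-\underline V)/H$. If this is negative, the claim holds. Otherwise $\sum_k\mathbb Eg_k^-\le\Gamma$.

Let $\rho_k$ be the reward of stage $k$ divided by $H$. All the values involved lie in $[0,1]$, so

$$Y^2-W_{k+1}(x_{k+1})^2\le2\rho_k,\qquad W_k(x_k)^2-Q_k(x_k,u_k)^2\le2g_k^-.$$

Consequently,

$$\Sigma\le\sum_k\mathbb E\big[2\rho_k+W_{k+1}(x_{k+1})^2-W_k(x_k)^2+2g_k^-\big]\le2+2\Gamma.$$

By (11), $\Gamma\le4\lambda\Sigma+\lambda\le9\lambda+8\lambda\Gamma$. As $\lambda\le1/20$, we get $\Gamma\le15\lambda$. Thus $V^\pi-\underline V\le15\lambda H\le\epsilon$.

**Part (iv): counting calls.** We have $2^D=\tilde O(K/\lambda)$. Hence $t_j=\tilde O(K/\lambda^2)$ and $m_jt_j=\tilde O(MK/\lambda^2)$ at every scale. By (7), one stage spends

$$\tilde O\Big(\frac{KL}{\lambda^2}M\min(|\mathcal U|,SA)\ln(2|\mathcal U|)\Big)\quad\text{on ballots and}\quad\tilde O\Big(\frac{KL}{\lambda^2}\,n\min(M,SA)\Big)\quad\text{on tests}.$$

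There are $K$ stages, and $K^2L/\lambda^2=400H^4/(L\epsilon^2)$. This proves (8). The number of skills per stage is at most $J\sum_jm_j=\tilde O(MKH/\epsilon)$. ∎

#### Proof of Theorem 3.1(a)

Suppose first that $\kappa>S$. Apply Theorem 4.1 with uniform $\mu_k$, with $M=n/\kappa$ and with all skills, so that $\ln|\mathcal U|=LS\ln A$. Since $MS<n$, the bound (8) is $\tilde O(\Phi(\kappa)/\epsilon^2)$ by (4).

If $\kappa\le S$, then $\Phi(\kappa)\ge nSAH^4$, and the known flat rate suffices. We derive it here in order to have a certificate. View the MDP as having $H$ stages of length one, whose rooms are the $nS$ states and whose skills are the $A$ actions. Omit the elections, and test every action at scale $D$, with $\iota=\ln(4HnSA/\delta)$.

Then (10) holds for every state and action, which implies (11) for every policy. Parts (i) and (iii) give $V^{\hat\pi}\ge\underline V\ge V_1^*-\epsilon$. The cost is $2t_DHnSA=\tilde O(nSAH^4/\epsilon^2)$. ∎

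#### Proof of Corollary 4.2

Divide $N$ and $\delta$ evenly among $\kappa=1,2,4,\dots\le n$. For each $\kappa$, run the learner of Theorem 3.1(a) at an accuracy $\epsilon_\kappa=\tilde O(\sqrt{\Phi(\kappa)/N})$ that fits its share. If $\epsilon_\kappa>H$, use any policy with certificate 0 instead. Return the policy with the largest certificate.

With probability at least $1-\delta$, its value is at least $V_\kappa^*-\epsilon_\kappa$ for all these $\kappa$. Rounding $\kappa(\pi)$ down to a power of two at most doubles $\Phi$. ∎

### A.2 Proof of Theorem 3.1(b)

Each term of (4) comes from a task in which the agent must survive a sequence of trials. We first describe what the two tasks share. Set

$$b=\lfloor\log_2(S-1)\rfloor,\qquad G=\Big\lfloor\frac n{6\kappa}\Big\rfloor,\qquad K'=\lceil K/2\rceil,\qquad\theta=\frac{128\epsilon}H.$$

The hypotheses give $2^b\ge S/2$, $b+1\le2\log_2S\le L/4$ and $G\ge\max(2,M/12)$. We take $c$ small enough that $\theta\le1/20$.

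**Rooms and cells.** There are $n_0\in[n/6,n/2]$ *chains*, each consisting of a live room and a dead room. The agent starts in a uniformly random live room and never leaves its chain. Every room thus has probability at most $1/n_0$ at every stage. Any policy with at most $G$ skills per stage therefore has index at least $n_0/G\ge\kappa$.

The cells in use are $0,\dots,2^b-1$ and an absorbing cell $\bot$. An agent that ends a stage in $\bot$ moves to the dead room and stays there. Otherwise it remains in its room. Unused states are unreachable and have fixed dynamics.

**Steps.** In a live room and outside $\bot$, there are three kinds of step.

- An *idle* step leaves the cell unchanged.
- A *move* sends $y$ to $(2y+(a\bmod2))\bmod2^b$. Any of the $2^b$ cells can be reached from any other in exactly $b$ moves.
- A *trial* sends the agent to $\bot$ with probability $p$. If $(y,a)$ is the trial's *good pair*, this probability is $p(1-\theta)$ instead. Survivors move deterministically.

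Each chain has $T$ trials, and $p=1/(2T)$. All trials lie in the first $\lfloor L/2\rfloor$ steps of the first $K'$ stages. After step $\lfloor L/2\rfloor$ of stage $K'$, a surviving agent earns 1 per step. There are no other rewards, so survival is worth a fixed amount $R\ge H/2$.

**Hidden parameters.** The (chain, trial) combinations are partitioned into $Z$ *sites* of equal size. All trials of a site have the same good pair. It is drawn uniformly from a known set of $m\ge2$ cell-action pairs, independently across sites.

Once a policy's internal randomness is fixed, each chain has a single trajectory that survives all trials. Let $f$ be the fraction of its trials at which the good pair is played. The policy's *hit rate* is the mean of $f$ over chains and internal randomness.

**Lemma A.3.** *Suppose that, with probability at least $9/10$ over the good pairs, some policy with at most $G$ skills per stage has hit rate at least $15/16$. Then $N^*(\kappa,\epsilon,1/10)>2^{-15}ZmT/\theta^2$.*

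*Proof.* A policy has value $R(1-p)^T\,\mathbb Ee^{\alpha f}$, where

$$\alpha=T\ln\Big(1+\frac{p\theta}{1-p}\Big)\in[\theta/4,\theta].$$

We have $(1-p)^T\ge1/2$ and $1+\alpha f\le e^{\alpha f}\le1+1.06\,\alpha f$. A policy with hit rate at most $3/4$ is therefore worse than one with hit rate at least $15/16$ by at least

$$\frac H4\cdot\frac\theta4\Big(\frac{15}{16}-1.06\cdot\frac34\Big)>\frac{H\theta}{128}=\epsilon.\tag{12}$$

Consider a learner with budget $N\le2^{-15}ZmT/\theta^2$. Its expected hit rate is the probability that its output plays the good pair at a uniformly random chain and trial, along the surviving trajectory. The corresponding site is uniform. By Markov's inequality, that site receives more than $q=32N/Z$ calls with probability at most $1/32$.

Now fix the chain, the trial and the good pairs of all other sites. Call the pair played there by the output the *guess*. Stop the learner, with no guess, just before it would exceed $q$ calls to this site. Let $\mathbb P_g$ be the law of this stopped experiment when the good pair is $g$. Let $\mathbb P_0$ be its law when the site has no good pair.

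If $N_g$ counts the calls to pair $g$ at this site, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_g)=\mathbb E_0[N_g]\;\mathrm{kl}\big(p,p(1-\theta)\big)\le4p\theta^2\,\mathbb E_0[N_g].$$

Here we used $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Since $\sum_gN_g\le q$, the inequalities of Pinsker and Jensen yield

$$\frac1m\sum_g\mathbb P_g(\text{guess}=g)\le\frac1m+\sqrt{\frac{2p\theta^2q}m}\le\frac12+\frac1{32}.$$

The expected hit rate is thus at most $9/16$. By Markov's inequality, the hit rate is at most $3/4$ with probability at least $1/4$. By (12), the learner fails with probability at least $1/4-1/10>1/10$ under the prior, and hence on some instance. ∎

**Part (i): the assignment term.** Take $n_0=\lfloor n/2\rfloor$ and entry cell 0. Each of the first $K'$ stages begins with $b$ moves, followed by $\lfloor L/4\rfloor$ trials in which a survivor keeps its cell. All other steps are idle.

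A site consists of the trials of one chain in one stage. All sites use the same set of $m=\min(G,2^bA)$ possible pairs. For each such pair $(y,a)$, take the skill "go to $y$, then repeat $a$". Assigning these $m\le G$ skills correctly gives hit rate 1.

We have $Z\ge nK/6$ and $T\ge H/16$, so Lemma A.3 gives

$$N^*=\Omega\Big(\frac{nK\min(M,SA)\,H^3}{\epsilon^2}\Big)=\Omega\Big(\frac{H^4}{\epsilon^2}\cdot\frac nL\min(M,SA)\Big).\tag{13}$$

**Part (ii): the discovery term.** Set

$$w=\Big\lceil\frac{2^b}{160(b+1)}\Big\rceil,\qquad\tau=\min(\lfloor n/2\rfloor,Gw).$$

Let $n_0$ be the largest multiple of $\tau$ not exceeding $\lfloor n/2\rfloor$, so that $n_0\ge n/6$. Divide the chains equally into $\tau$ *types*. Divide the types into at most $G$ *groups* of at most $w$ types each. Within a group, give the types distinct *home cells* in $\{0,\dots,w-1\}$. A live room is entered at its home cell.

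Each of the first $K'$ stages begins with $\lfloor L/(2(b+1))\rfloor$ *blocks*. A block consists of $b$ moves and one trial, after which a survivor returns home. All other steps are idle. There is one site for each type, stage and block, and all $m=2^bA$ pairs are possible. Thus $T\ge H/(8(b+1))$ and $Z=\tau T$.

We show that one skill per stage can serve almost all of a group. Fix a block, and consider a type with home $y$ and good pair $(z,a)$. After $i$ moves, its route from $y$ to $z$ is in the cell

$$(y\bmod2^{b-i})\,2^i+\lfloor z/2^{b-i}\rfloor.$$

Two routes of a group start in distinct cells. They meet after $i\ge1$ moves only if their homes agree modulo $2^{b-i}$ and their targets share their first $i$ bits. At most $(w-1)/2^{b-i}$ other homes in the group satisfy the first condition. The second has probability $2^{-i}$. Summing over $i\le b$, a given route meets another route of its group with probability at most

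$$b(w-1)/2^b\le1/160.$$

By Markov's inequality, with probability at least $9/10$, at least $15/16$ of the sites have a route that meets no other route of its group. For each group and stage, define a skill that follows all such routes and plays their good actions. These prescriptions concern distinct (step, cell) pairs, so they are consistent. Complete the skill arbitrarily.

Every block starts at home, so a route that is not followed affects only its own block. These at most $G$ skills per stage therefore have hit rate at least $15/16$. Since $\tau=\Omega(\min(n,MS)/(b+1))$, Lemma A.3 gives

$$N^*=\Omega\Big(\frac{\tau\,SA\,T^2H^2}{\epsilon^2}\Big)=\Omega\Big(\frac{H^4}{\epsilon^2}\cdot\frac{\min(n,MS)\,SA}{\log_2^3S}\Big).\tag{14}$$

The larger of (13) and (14) is at least half their sum. Together with (4), this proves the theorem. ∎

### A.3 Proof of Theorem 5.1

Let $\nu=\log_2(2r)$. A cell consists of one of $\lfloor S/(4r)\rfloor$ *tracks*, a parity bit and a register of $\nu$ bits. An episode starts in a uniformly random room and track, with the bit and the register equal to zero. The track never changes. The number $\Lambda$ of (room, track) pairs satisfies $nS/(8r)\le\Lambda\le2^{r-8}$.

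The first $r\nu$ steps form $r$ rounds of $\nu$ steps. During round $i$, the agent's actions write a word $\omega\in\{0,1\}^\nu$ in the register. At the end of the round, a table entry $\phi_i(\omega)\in\{0,1\}$ is added to the parity bit, and the register is cleared. After the last round, the agent earns 1 per step if its parity bit is zero. This is worth $R=H-r\nu\ge H/2$.

Draw uniform secret words $\omega_1^*,\dots,\omega_r^*$, common to all rooms. Each (room, track) pair has its own tables, drawn independently and uniformly subject to

$$\phi_1(\omega_1^*)\oplus\dots\oplus\phi_r(\omega_r^*)=0.$$

The policy that always writes the secret words has index $n$ and value $R$.

Let the learner play $N\le\Lambda/100$ episodes, and then play its output for one test episode. If the learner is PAC, the test episode ends with parity zero with probability at least $\frac9{10}\cdot\frac34>0.67$.

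Compare this with a *null* experiment in which the tables are unconstrained. Among the table entries of a (room, track) pair, any set that omits one of the $r$ secret entries is uniform in both experiments. The experiments can therefore be coupled to agree until the last unread secret entry of some pair is requested. Call this event *exposure*. We bound its probability in the null experiment, where the run is independent of the secret words.

The $N+1\le\Lambda$ episodes start independently and uniformly. Some pair is visited at least $r$ times with probability at most

$$\Lambda\binom{N+1}r\Lambda^{-r}\le\frac\Lambda{r!}\le2^{-7}.$$

Otherwise, fewer than half of the $2r$ entries of each table are read. Given such a run, exposure has probability at most $\Lambda2^{-r}\le2^{-8}$.

Finally, the test episode starts in a previously unvisited pair with probability at least $0.99$. In the null experiment, its parity is then a fair bit. In the real experiment, it therefore ends with parity zero with probability at most

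$$\frac12+0.01+2^{-7}+2^{-8}<0.53.$$

This contradicts the PAC guarantee. Hence $N>\Lambda/100\ge nS/(800r)$. ∎
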